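# Artificial Bugs When Searchers Can Quit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersbach, Pitsuwan and Blieske showed that one artificial bug suffices for an optimal bug bounty program when search is an all-or-nothing decision. We let agents read the code gradually, at a private linear cost, and quit at any time. Artificial bugs are found by whoever reads their location, and prizes depend only on artificial bugs. Then no bounded number of artificial bugs induces complete search. Yet every interior participation threshold of the all-or-nothing model can be restored, with the same budget, by a secret number of bugs with mean four. When the budget binds, the mean must exceed 3.7 and the distribution must be heavy-tailed. With at most $K$ bugs, the least unread fraction of the code is $K^{-(1+o(1))K}$, compared with at least $1/(K+1)$ when the number is known.

## 1 Introduction

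Why would a security researcher keep searching once she has found the artificial bug? Gersbach, Pitsuwan and Blieske (2024), henceforth GPB, add planted bugs to the crowdsearch model of Gersbach, Mamageishvili and Pitsuwan (2023). Their optimum can be reached by putting all prize money on one artificial bug that every searcher finds. This works because search in their model is indivisible. A researcher who can stop will leave when she meets that bug, on average halfway through the code.

The remedy of keeping the number of planted objects secret is due to Golle and Mironov (2001). They hide "ringers" in an outsourced computation and pay a worker of known cost only if all are returned. With at most $K$ ringers, their truncated geometric rule is shown to leave roughly a fraction $2^{-K/2}$ of the work undone. Random numbers of task replicas are used against colluding workers by Golle and Stubblebine (2001) and Szajda, Lawson and Owen (2005). In that setting, the latter obtain a limiting form of our incentive constraints and the Poisson solution in Theorem 4. Wästlund (2011) studies a related game in which an adversary chooses a number of uniform arrivals and a selector tries to stop at the last one.

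In this paper, we ask how many artificial bugs are needed to restore the outcome of GPB. We allow any method of hiding the bugs and any anonymous rule for rewarding their discovery. We assume that an artificial bug is always noticed when its location is read, and that organic bugs carry no prize. The answer depends on the ratio $b\ge1$ of the budget to the prize that GPB's single bug would need.

- With a separate prize for each bug, as in GPB, the least expected number of bugs is exactly $1/(b-1)$. No such scheme works when $b=1$.
- With a jackpot for finding all bugs, four bugs on average suffice, whatever the crowd size and the cost distribution. When $b=1$, every scheme needs more than 3.7 on average, and some moment of the number must be infinite.
- With at most $K$ bugs, an explicit scheme leaves at most $1/(2^{K+1}-1)$ of the code unread. The optimum is $K^{-(1+o(1))K}$, and for $b>1$ it is $\big(\log\frac b{b-1}+o(1)\big)^K/K!$. This replaces the exponential guarantee for ringers by a factorial one, with a matching lower bound.

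Section 2 describes the model. Section 3 treats complete search, and Section 4 a bounded number of bugs. Section 5 gives numerical examples, Section 6 comments on implementation, and Section 7 concludes. All proofs are in the appendix.

## 2 The Model

The code is the unit interval, and there are $n\ge1$ risk-neutral agents. Reading a part of length $T$ costs an agent $cT$. The costs $c$ are private and drawn independently from $F$ on $[\underline c,\overline c]$, where $0\le\underline c<\overline c\le\infty$. The density $f$ is continuous and positive in the interior, and $F/f$ is non-decreasing.

There are finitely many potential organic bugs. Bug $l$ exists with probability $\mu^l$, has an independent uniform location, and is worth $w^l$ to the designer. Each agent who reads that location independently notices and reports it with probability $q^l$.

The designer has a budget $\overline v$ and announces a *scheme*, which has two parts.

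1. The first is the law of a finite random set $X$ of artificial bugs. Its realization is secret. We write $N=|X|$ and $\pi_k=\Pr(N=k)$. An agent finds exactly the points of $X$ that she reads.
2. The second is an anonymous prize rule. It maps $X$ and the subsets reported by the agents to nonnegative payments totalling at most $\overline v$. An empty report earns nothing.

An agent's *plan* picks finitely many unread intervals, one after another, and reads each from left to right. She may stop at any moment and report any subset of her finds. These choices may depend on her cost, on private randomization and on the artificial bugs she has met. She does not observe other agents. We consider symmetric Bayes–Nash equilibria and write $\ell(c)$ for the expected length read by type $c$.

We recall the benchmark. In GPB, agents with cost below a threshold $\hat c$ read everything and the others stay out. Put
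$$\phi(x)=\frac{1-(1-x)^n}{nx},\qquad \phi(0)=1,\qquad V(x)=\sum_l w^l\mu^l\big(1-(1-q^lx)^n\big).$$
A searcher wins a prize drawn among all searchers with probability $\phi(F(\hat c))$. The designer earns $W(\hat c)=V(F(\hat c))-nF(\hat c)\hat c$. Define the *budget ratio*
$$b=\frac{\overline v\,\phi(F(\hat c))}{\hat c}.$$
GPB show that $\hat c$ is achievable exactly when $b\ge1$. The unconstrained optimum $\tilde c$, when interior, solves $V'(F(\tilde c))=nJ(\tilde c)$, where $J(c)=c+F(c)/f(c)$. Their designer chooses $\tilde c$ if it is achievable, and the threshold with $b=1$ otherwise. We say that the budget *binds* when $b=1$.

Throughout, we fix $\hat c\in(\underline c,\overline c)$.

**Definition 1.** A *$\hat c$-scheme* is a scheme together with an equilibrium in which types above $\hat c$ read length zero and earn nothing. Its *shortfall* is $u=\mathbb E[1-\ell(c)\mid c\le\hat c]$. It *implements* $\hat c$ if $u=0$.

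## 3 Complete Search

We first characterize the schemes that implement a threshold. We then compare separate prizes with a jackpot.

### 3.1 Equilibrium Characterization

A designer who can afford $\tilde c$ still wants complete search when partial search is possible.

**Lemma 1.** *A scheme that implements $\hat c$ gives the designer $W(\hat c)$. If $\tilde c$ is interior, no scheme gives more than $W(\tilde c)$, and only schemes that implement $\tilde c$ attain it.*

Call the hiding *uniform* if, given $N$, the locations are independent and uniform. For a nonnegative sequence $(\beta_k)$, define
$$S_j(t)=\sum_{k\ge j}\pi_k\binom kj(1-t)^{k-j},\qquad B_j(t)=\sum_{k>j}\pi_k\beta_k\binom kj(1-t)^{k-j}.$$

**Lemma 2.** *Under uniform hiding, the law of the discovery times does not depend on the order of reading. An agent who stops after length $t$ with $j$ finds assigns probability $\pi_k\binom kj(1-t)^{k-j}/S_j(t)$ to $N=k$.*

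The designer could hide bugs in more intricate ways, but an agent can always answer by reading a random sample of the code. This is the source of our lower bounds.

**Lemma 3.** *Take any $\hat c$-scheme. Let $\hat c\beta_k$ be the expected prize, given $N=k$, of an agent who reads everything and reports optimally, with $\beta_k=0$ if $\pi_k=0$. Then*
$$\sum_k\pi_k(\beta_k-b)^+\le u,\tag{1}$$
*and for all types $c\le\hat c$, all $j\ge0$ and all $t\in(0,1)$,*
$$t^j\big[c(1-t)S_j(t)-\hat cB_j(t)\big]\le c\,(1-\ell(c)).\tag{2}$$

A *jackpot* is a single prize, drawn uniformly among the agents who report all of $X$. It is not paid if $X$ is empty.

**Theorem 1.** *A law $\pi$ occurs in a scheme that implements $\hat c$ if and only if there are $\beta_k\in[0,b]$ with $\beta_0=0$, $\sum_k\pi_k\beta_k=1$ and*
$$B_j(t)\ge(1-t)S_j(t)\qquad\text{for all }j\ge0,\ t\in(0,1).\tag{3}$$
*In that case, uniform hiding with a jackpot of $\beta_N\overline v/b$ implements $\hat c$. Every such law has unbounded support.*

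Condition (3) says that, at every history, the prize still at stake covers the threshold type's cost of finishing.

### 3.2 Separate Prizes

A scheme has *separate prizes* if each point of $X$ carries its own prize, drawn uniformly among those who report it. The amounts may depend on $X$ and total at most $\overline v$.

**Theorem 2.** *A law $\pi$ occurs in a scheme with separate prizes that implements $\hat c$ if and only if $b\pi_k\ge\pi_{k-1}$ for all $k\ge1$. Such a scheme exists exactly when $b>1$. The least value of $\mathbb E N$ is then $1/(b-1)$, attained only by $\pi_k=(1-1/b)b^{-k}$.*

In this geometric scheme, the bugs share the budget equally. Each find is good news about how many bugs remain and bad news about what each is worth. The two effects cancel, so every plan earns an expected wage of exactly $\hat c$ per unit of code read.

### 3.3 Jackpots and the Number of Artificial Bugs

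Separate prizes fail when the budget binds. Our first main result shows that a jackpot does not.

**Theorem 3.**

(i) *Let $b\ge1$. For each integer $m\ge2$, uniform hiding with a jackpot of $\overline v/b$ and*
$$\pi_k=\frac{m-1}{m}\binom km^{-1},\qquad k\ge m,$$
*implements $\hat c$. For $m=3$, this law is $\pi_k=\frac{4}{k(k-1)(k-2)}$, and $\mathbb EN=4$.*

(ii) *Let $b=1$, and let $m$ be the least possible value of $N$ in a scheme that implements $\hat c$. Then $m\ge2$, $\mathbb E[N^{m-1}]=\infty$, and $\mathbb EN>3.7$.*

The laws in (i) have finite moments of every order below $m-1$, so the exponent in (ii) is sharp. The heavy tail is needed because the threshold type earns no rent. If she finds $m$ bugs almost at once, she continues only if she is nearly certain that more remain. Early luck must therefore be explained mainly by a very large $N$.

With slack in the budget, a light tail is enough.

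**Theorem 4.** *Let $b>1$ and $\theta=\log\frac b{b-1}$. Uniform hiding of a Poisson number of bugs with mean $\theta$, with a jackpot of $\overline v$, implements $\hat c$. Every scheme that implements $\hat c$ has $\mathbb E[2^N]\ge e^\theta$, with equality only for this Poisson law.*

## 4 A Bounded Number of Artificial Bugs

Suppose now that $b\ge1$ and that the designer can insert at most $K\ge1$ bugs. By Theorem 1, some shortfall is unavoidable. It is large if the number is known.

**Lemma 4.** *A $\hat c$-scheme with $N=K$ surely has $\ell(c)\le K/(K+1)$ for all $c>0$. Hence $u\ge1/(K+1)$.*

### 4.1 An Explicit Scheme

Define positive numbers $a_0=1,a_1,a_2,\dots$ by
$$A(z)=\sum_{d\ge0}a_dz^d=\frac{e^z-1}{z\,\big(1-(b-1)(e^z-1)\big)}.$$

**Theorem 5.** *Take $\pi_k\propto a_{K-k}/k!$ for $0\le k\le K$, uniform hiding, and a jackpot of $\overline v$. There is an equilibrium in which types above $\hat c$ stay out and all others read until they finish the code or find $K$ bugs. Its shortfall is*
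$$u=\frac{\pi_K}{K+1}\le\frac1{2^{K+1}-1},$$
*with equality for $b=1$.*

For $b=1$, the designer tosses $K+1$ fair coins, starts again if all show heads, and inserts one bug per head.

### 4.2 Asymptotic Behavior

Let $u_K$ be the infimum of the shortfall over all $\hat c$-schemes with $N\le K$. Our second main result determines its rate of decay.

**Theorem 6.** *Fix $n$, $F$, $\overline v$ and $\hat c$ with $b\ge1$. Then $u_K=K^{-(1+o(1))K}$ as $K\to\infty$. If $b>1$, then more precisely*
$$\lim_{K\to\infty}\big(K!\,u_K\big)^{1/K}=\log\frac b{b-1},$$
*and the schemes of Theorem 5 attain this limit.*

Thus the cap needed for a shortfall $\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. With a known number, at least $1/\varepsilon-1$ bugs are needed.

## 5 Numerical Examples

We use GPB's example, with $n=2$, costs uniform on $[0,1]$, and one organic bug with $w=2$ and $\mu=q=\frac12$. Here $\tilde c=\frac29$ and $W(\tilde c)=\frac19$.

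With one announced bug, the argument of Lemma 4 gives $\ell\le\frac12$. If $x=\int\ell\,dc$, then $\int c\,\ell(c)\,dc\ge x^2$. Inequality (A1) in the appendix bounds the payoff by $x-\frac{17}4x^2\le\frac1{17}$, whatever the budget. Quitting therefore costs the designer nearly half of the payoff.

For $\overline v=\frac12$, the threshold $\tilde c$ has $b=2$. The payoff $\frac19$ is restored by one bug on average with separate prizes, or by $\log2\approx0.69$ with a jackpot. For $\overline v=\frac14$, we have $b=1$, and the mean-four scheme restores it. Under a cap, the shortfalls are as follows.

| $K$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| Known number (lower bound) | 1/2 | 1/3 | 1/4 | 1/6 |
| Theorem 5, $b=1$ | 1/3 | 1/7 | 1/15 | 1/63 |
| Theorem 5, $b=2$ | 1/5 | 1/25 | 1/149 | 1/9365 |

## 6 Implementation

GPB explain how commitments and public randomness can certify that a bug was inserted with a stated probability. Their optimum does not need such randomization, whereas here it is necessary. The designer commits to $X$ without revealing its size, keeps the reports sealed, and opens the commitment at the end.

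The mean-four scheme needs no further calibration. Its law does not depend on $n$, $F$ or the budget, and its jackpot equals the prize that GPB's single bug would carry.

## 7 Conclusion

When agents can quit, the outcome of GPB survives, but it requires a secret and unbounded number of artificial bugs. Under a binding budget it also requires bundled prizes and a heavy tail.

We have located the least mean for $b=1$ only within $[3.7,4]$. Our lower bounds concern finely divisible code. They do not cover prizes for organic bugs, artificial bugs that a reader may overlook, or a different copy of the code for each agent.

## References

Gersbach, H., Mamageishvili, A., and Pitsuwan, F. (2023). Crowdsearch. arXiv:2311.08532.

Gersbach, H., Pitsuwan, F., and Blieske, P. (2024). Artificial bugs for crowdsearch. arXiv:2403.09484.

Golle, P., and Mironov, I. (2001). Uncheatable distributed computations. In *Topics in Cryptology, CT-RSA 2001*.

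Golle, P., and Stubblebine, S. (2001). Secure distributed computing in a commercial environment. In *Financial Cryptography 2001*.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73.

Peskir, G., and Shiryaev, A. (2006). *Optimal Stopping and Free-Boundary Problems*. Birkhäuser.

Szajda, D., Lawson, B., and Owen, J. (2005). Toward an optimal redundancy strategy for distributed computations. In *IEEE International Conference on Cluster Computing*.

Wästlund, J. (2011). When only the last one will do. arXiv:1104.3049.

## A Proofs

Let $U(c)$ be the equilibrium utility of type $c$. It is a supremum of affine functions with slopes in $[-1,0]$. Hence it is convex and Lipschitz, and $U'=-\ell$ almost everywhere.

**Proof of Lemma 1.** If $\hat c$ is implemented, then $U(c)=\hat c-c$ below $\hat c$. Each searcher thus expects a prize of $\hat c$, and the designer earns $W(\hat c)$.

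For the bound, we use the envelope argument of Myerson (1981). Since $U\ge0$, we have $U(c)\ge\int_c^{\overline c}\ell$. An agent's ex-ante prize is therefore $\int(U+c\ell)\,dF\ge\int J\ell\,dF$.

Given $X$ and the location of an organic bug, the agents read that location independently, with a common probability. The mean of this probability is $x=\int\ell\,dF$. By Jensen's inequality, the designer earns at most
$$V(x)-n\int J\ell\,dF.\tag{A1}$$
Now $V$ is concave, $V'(F(\tilde c))=nJ(\tilde c)$, and $\int_{\underline c}^{\tilde c}J\,dF=\tilde cF(\tilde c)$. So (A1) is at most
$$W(\tilde c)-n\int\big(J(c)-J(\tilde c)\big)\big(\ell(c)-\mathbf 1_{c\le\tilde c}\big)\,dF.$$
As $J$ is strictly increasing, the integrand is nonnegative. Equality throughout forces $\ell=\mathbf 1_{c\le\tilde c}$ almost everywhere and $U=0$ above $\tilde c$. ∎

**Proof of Lemma 2.** Extend the plan so that it reads everything, and condition on its private randomization. Given $N$ and the intervals read so far, the remaining bugs are independent and uniform on the unread set. By induction over the intervals, the discovery times are distributed as $N$ independent uniform points of $[0,1]$.

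Given $N=k$, the likelihood of $j$ specified discovery times up to $t$ is $\frac{k!}{(k-j)!}(1-t)^{k-j}$. Bayes' rule gives the formula at fixed times. The posterior is a bounded right-continuous martingale, so the formula also holds at stopping times. ∎

**Proof of Lemma 3.** Fix the other agents' strategies. Let $R(X)$ be the expected prize from the best report of an agent who knows $X$. Let $\rho_c(X)\le R(X)$ be the expected equilibrium prize of type $c$ given $X$. Reading everything is feasible, so
$$\mathbb ER-c\ \le\ U(c)=\mathbb E\rho_c-c\,\ell(c)\ \le\ \mathbb ER-c\,\ell(c).\tag{A2}$$
Let $\rho$ be the average of $\rho_c$ over types $c\le\hat c$. The first inequality gives $\mathbb E[R-\rho]\le\hat cu$.

These types together receive at most $\overline v$, and only if one of them is present. Thus
$$nF(\hat c)\rho(X)\le\overline v\,\big(1-(1-F(\hat c))^n\big),$$
that is, $\rho\le b\hat c$. Hence $\mathbb E(R-b\hat c)^+\le\hat cu$. Conditioning on $N$ and applying Jensen's inequality gives (1).

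For (2), consider the following deviation. The agent cuts the code into $M$ equal blocks, marks each independently with probability $t$, and reads the marked ones. If she finds exactly $j$ bugs, she stops and submits the report that would be best if these were all of $X$. Otherwise she reads the rest and reports optimally.

As $M\to\infty$, the marked length tends to $t$ in probability, and the points of $X$ eventually lie in different blocks. So for each $X$ of size $k$, the probability of stopping early tends to $\binom kjt^j(1-t)^{k-j}$. Stopping early forfeits nothing if $k=j$, and at most $R(X)$ if $k>j$. By bounded convergence,
$$U(c)\ge\mathbb ER-c+t^j\big[c(1-t)S_j(t)-\hat cB_j(t)\big].$$
The last inequality of (A2) now gives (2). ∎

**Proof of Theorem 1.** Suppose that $u=0$, and take $\beta$ from Lemma 3. Then $\beta_0=0$, and (1) gives $\beta_k\le b$. Let $c\uparrow\hat c$ through types with $\ell(c)=1$. Then (2) gives (3). Also, (A2) and $U(\hat c)=0$ give $\mathbb ER=\hat c$, which is $\sum_k\pi_k\beta_k=1$.

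Conversely, use the stated scheme, and let the other agents read everything when $c\le\hat c$ and stay out otherwise. Given $N$, a complete report is worth $\hat c\beta_N$, so reading everything earns $\hat c$ in expectation.

Suppose that a plan stops at $T$ with $j$ finds. By Lemma 2 and (3), finishing would add
$$\hat c\,B_j(T)/S_j(T)\ge\hat c(1-T)$$
to its expected prize. This also holds at $T=0$ and $T=1$. Every plan therefore earns at most $\hat c\,\mathbb ET$ and gives utility at most $(\hat c-c)\mathbb ET$. Reading everything is thus optimal for $c\le\hat c$, and staying out is optimal otherwise.

Finally, divide (3) by $1-t$ and let $t\to1$. This gives $(j+1)\pi_{j+1}\beta_{j+1}\ge\pi_j$, so the support has no largest element. ∎

**Proof of Theorem 2.** With separate prizes, the expected prize is additive over the reported bugs. In the deviation of Lemma 3, let the agent report all her finds. In the limit these form a uniform $j$-subset of the $k$ bugs, so stopping forfeits on average only the fraction $(k-j)/k$ of $R(X)$.

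An implementing scheme thus satisfies (3) with $\beta_k$ replaced by $\beta_k(k-j)/k$. Dividing by $1-t$ and letting $t\to1$ gives $\pi_j\le\pi_{j+1}\beta_{j+1}\le b\pi_{j+1}$.

Conversely, put $\beta_k=\pi_{k-1}/\pi_k\le b$ for $k\ge1$ in the support, and $\beta_k=0$ otherwise. Then $\sum_k\pi_k\beta_k=1$. Hide uniformly and give each bug the prize $\beta_N\overline v/(bN)$. After length $t$ and $j$ finds, finishing adds
$$\frac{\hat c}{S_j(t)}\sum_{k>j}\pi_{k-1}\frac{k-j}k\binom kj(1-t)^{k-j}=\hat c\,(1-t),$$
because $\frac{k-j}k\binom kj=\binom{k-1}j$. The equilibrium argument of Theorem 1 applies.

Summing $b\pi_k\ge\pi_{k-1}$ over $k\ge m$ and using induction gives $\Pr(N\ge m)\ge b^{-m}$. Since $N$ is finite, $b>1$. Summing over $m\ge1$ gives $\mathbb EN\ge1/(b-1)$, with equality exactly for the geometric law. ∎

**Proof of Theorem 3.** If $\pi_0=0$ and $\beta_k=1$ on the support, condition (3) reads
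$$\pi_j\le t\,S_j(t).\tag{A3}$$

(i) The law sums to one, since $\sum_{k\ge m}\binom km^{-1}=\frac m{m-1}$. For $j<m$, (A3) is trivial. For $j\ge m$, the identity $\binom kj\binom jm=\binom km\binom{k-m}{j-m}$ gives
$$S_j(t)=\pi_j\sum_{k\ge j}\binom{k-m}{j-m}(1-t)^{k-j}=\pi_j\,t^{-(j-m+1)}.$$
So (A3) holds, and Theorem 1 applies. For $m=3$, the mean is $\sum_{k\ge3}\frac4{(k-1)(k-2)}=4$.

(ii) For $b=1$, Theorem 1 forces $\pi_0=0$ and $\beta_k=1$ on the support. Thus $m\ge1$ and (A3) holds. For $k\ge m$,
$$t\binom km(1-t)^{k-m}=\binom k{m-1}\frac{(k-m+1)\,t\,(1-t)^{k-m}}m\le\binom k{m-1}.$$
If $\mathbb E[N^{m-1}]$ were finite, dominated convergence would give $tS_m(t)\to0$ as $t\to0$. Then (A3) would give $\pi_m=0$, a contradiction. This also excludes $m=1$.

Now let $\mathbb EN<\infty$, so that $m\ge3$. At $j=3$ and $t=0.1$, (A3) rearranges to $\pi_3\le0.1\sum_{k\ge4}\pi_k\binom k3\,0.9^{k-4}$. Hence
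$$\mathbb EN-3.7\ge\sum_{k\ge4}\pi_k\,(k-3.7-e_k),\qquad e_k=0.07\binom k3\,0.9^{k-4}.$$
For $k=4,\dots,11$, the values $e_k$ are at most $0.28,\ 0.63,\ 1.14,\ 1.79,\ 2.58,\ 3.48,\ 4.47,\ 5.53$. The sequence $k(k-1)\,0.9^{k-4}$ peaks at $k=19$ and $20$, where it is below $71$. So for $k\ge12$, we have $e_k<0.83(k-2)\le k-3.7$. Every bracket is positive and $N$ is unbounded, which proves the claim. ∎

**Proof of Theorem 4.** For the Poisson law, take $\beta_k=b$ for $k\ge1$. Then $\sum_k\pi_k\beta_k=b(1-e^{-\theta})=1$. Moreover, $B_j(t)/S_j(t)=b(1-e^{-\theta(1-t)})\ge1-t$ by concavity. Theorem 1 applies.

Now take any implementing scheme with $\mathbb E[2^N]<\infty$. Since $B_j\le b(S_j-\pi_j)$, letting $t\to0$ in (3) gives $e^\theta\pi_j\le\mathbb E\binom Nj$. Summing over $j$ gives the bound.

If equality holds, it holds for each $j$. Then $G(z)=\mathbb E z^N$ satisfies $G(1+z)=e^\theta G(z)$ for $z\ge0$. So $G$ is entire, and $h(z)=e^{-\theta z}G(z)$ has period one. Since $|G(z)|\le G(|z|)$,
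$$|h(z)|\le e^{\theta(|z|-\operatorname{Re}z)}\max_{[0,1]}h.$$
Shifting $z$ by large positive integers shows that $h$ is bounded. By Liouville's theorem it is constant, so $G(z)=e^{\theta(z-1)}$. ∎

**Proof of Lemma 4.** An agent can read $M$ equal blocks in random order and stop at the $K$-th find. She then knows $X$, and her expected length tends to $K/(K+1)$ as $M\to\infty$. Thus $U(c)\ge\mathbb ER-cK/(K+1)$. Compare this with (A2). ∎

**Proof of Theorem 5.** The prescribed plan always finds all of $X$. When the others follow it, a complete nonempty report is therefore worth $b\hat c$.

Consider an agent with $j=K-d$ finds and unread length $s$. Put $g_d=\sum_{i=0}^da_{d-i}s^i/i!$. By Lemma 2, no bug remains with probability $a_d/g_d$, and $N=K$ with probability $s^d/(d!\,g_d)$. In the latter case, the prescribed plan skips an expected length $s/(d+1)$.

The net gain of type $\hat c$ from continuing as prescribed, rather than stopping, is thus $\hat cH_d/g_d$, where
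$$H_d=b(g_d-a_d)-sg_d+\frac{s^{d+1}}{(d+1)!}.$$
Since $\sum_dg_dz^d=e^{sz}A(z)$,
$$\sum_dH_dz^d=A(z)\big[(b-s)e^{sz}-b\big]+\frac{e^{sz}-1}z=\frac{se^{sz}+(1-s)e^{(1+s)z}-e^z}{z\,\big(1-(b-1)(e^z-1)\big)}.$$
The coefficient of $z^i/i!$ in the numerator is $s\cdot s^i+(1-s)(1+s)^i-1$. It is nonnegative by Jensen's inequality, because $s\cdot s+(1-s)(1+s)=1$, and it vanishes at $s=1$. The series $1/(1-(b-1)(e^z-1))$ also has nonnegative coefficients. Hence $H_d\ge0$, with equality at $s=1$.

Let $T^*$ be the length of the prescribed plan. The equality at $s=1$ and $d=K$ says that this plan earns $\hat c\,\mathbb ET^*$.

Reading beyond the $K$-th find is useless, so consider any plan that stops no later, and let $T$ be its length. Continuing it as prescribed adds at least $\hat c\,(\mathbb ET^*-\mathbb ET)$ to its expected prize. It therefore earns at most $\hat c\,\mathbb ET$, where $\mathbb ET\le\mathbb ET^*$. The stated behavior is thus an equilibrium.

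Its shortfall is
$$\frac{\pi_K}{K+1}=\Big((K+1)!\sum_{k=0}^K\frac{a_{K-k}}{k!}\Big)^{-1}.\tag{A4}$$
Finally, $a_d\ge1/(d+1)!$, with equality for $b=1$, and $\sum_{k\le K}\binom{K+1}k=2^{K+1}-1$. ∎

**Proof of Theorem 6.**

*Step 1: lower bound.* Fix $b'>b$, and choose $c_1\in(\underline c,\hat c)$ with $b\hat c/c_1\le b'$. Take any $\hat c$-scheme with $N\le K$. Some type $c\in[c_1,\hat c]$ has
$$1-\ell(c)\le\frac{u\,F(\hat c)}{F(\hat c)-F(c_1)}.$$
By (1), $t^jB_j(t)\le b\,t^j(S_j(t)-\pi_j)+u$. Inserting both facts into (2) gives
$$t^j\big[(1-t)S_j(t)-b'(S_j(t)-\pi_j)\big]\le Cu,$$
where $C$ does not depend on the scheme, $K$, $j$ or $t$. With $p_k=k!\,\pi_k$ and $s=1-t$, this reads
$$p_j\le\frac{b'-s}s\sum_{i\ge1}p_{j+i}\frac{s^i}{i!}+\frac{Cu\,j!}{s\,t^j}.$$
Let $\vartheta(s)=\frac1s\log\frac{b'}{b'-s}\ge1/b'$. For $0<\lambda\le\vartheta(s)$, we have $\frac{b'-s}s(e^{\lambda s}-1)\le1$. Therefore
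$$p_j\lambda^{-j}\le\max_{k>j}p_k\lambda^{-k}+\frac{Cu\,j!}{s\,(t\lambda)^j}.\tag{A5}$$

Fix $\delta,t_1\in(0,1)$. Put $\lambda_0=1/b'$, $\lambda_1=\vartheta(1-t_1)\ge\lambda_0$ and $k_0=\lfloor(1-\delta)K\rfloor$, and let $K\ge2$.

First apply (A5) for $j=K,\dots,k_0+1$, with $s=1/K$ and $\lambda=\lambda_0$. Since $t^j\ge\frac14$, we get $p_k\lambda_0^{-k}\le4CK^2u\,K!\,\lambda_0^{-K}$ for all $k>k_0$.

Then apply (A5) for $j=k_0,\dots,0$, with $t=t_1$ and $\lambda=\lambda_1$. For a constant $D$ independent of $K$ and the scheme,
$$\max_kp_k\lambda_1^{-k}\le u\Big[4CK^2K!\,\lambda_0^{-\delta K}\lambda_1^{-(1-\delta)K}+k_0!\,D^K\Big].$$
The left side is at least $e^{-\lambda_1}$, because $\sum_kp_k/k!=1$. Since $(k_0!/K!)^{1/K}\to0$, it follows that
$$\liminf_K\,(K!\,u_K)^{1/K}\ge\lambda_0^\delta\lambda_1^{1-\delta}.$$
This gives $u_K\ge K^{-(1+o(1))K}$ for all $b\ge1$. For $b>1$, letting $\delta,t_1\to0$ and $b'\to b$ gives the lower bound $\theta=\log\frac b{b-1}$.

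*Step 2: upper bound for $b>1$.* The poles of $A$ are the points of $\theta+2\pi i\mathbb Z$, and all are simple. Hence $a_K^{1/K}\to1/\theta$. By (A4), the shortfall in Theorem 5 is at most $1/((K+1)!\,a_K)$. This matches Step 1.

*Step 3: upper bound for $b=1$.* Here we let very lucky agents quit. For large $K$, put
$$m=\lceil K/\log K\rceil,\qquad \lambda=(\log K)^2,\qquad t_0=2e^{-\lambda}.$$
Hide uniformly. Give $N=k$ a weight $\lambda^k/k!$ for $m\le k<K$, give $N=K$ the weight $e^\lambda\lambda^K/K!$, and normalize.

Let $Z_j(t)=\pi_j/S_j(t)$ be the probability that no bug remains. It is zero for $j<m$. For $m\le j<K$, Taylor's theorem gives $Z_j(t)\le e^{-\lambda(1-t)}$. This convex function is at most $t$ at both $t_0$ and $1$, and hence on $[t_0,1]$.

Let $\mathcal L$ be the event that $N=K$ or that at least $m$ discovery times lie in $[0,t_0]$. Outside $\mathcal L$, we have $Z_j(t)\le t$ along the whole search. Let $\sigma$ be the first discovery time. We claim that the density of $\sigma$ on $\mathcal L$ at any $\tau$ is at most $\varepsilon\Pr(\sigma>\tau)$, where
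$$\varepsilon=\frac{K\pi_K}{1-\pi_K}+2K\,2^Kt_0^{m-1}.$$
The two parts of $\mathcal L$ are bounded separately.

- The event $N=K$ contributes $K\pi_K(1-\tau)^{K-1}$, while $\Pr(\sigma>\tau)\ge(1-\pi_K)(1-\tau)^{K-1}$.
- The other event contributes at most $K2^Kt_0^{m-1}$, and only for $\tau\le t_0$. There $\Pr(\sigma>\tau)\ge(1-t_0)^K\ge\frac12$.

Integrating gives $\Pr(\mathcal L)\le\varepsilon$. Since $\pi_K/(1-\pi_K)\le e^\lambda\lambda^Km!/K!$ and $\lambda m\ge K\log K$, we have $\varepsilon\le K^{-(1-o(1))K}$.

Take any plan and condition on its private randomization. Let $\tau_0$ be the time at which it stops if it finds nothing, so that $T\ge\min(\sigma,\tau_0)$. By Lemma 2, the plan finds all of $X$ with probability at most
$$\mathbb ET+\Pr(\mathcal L,\ \sigma\le\tau_0)\le\mathbb ET+\varepsilon\int_0^{\tau_0}\Pr(\sigma>\tau)\,d\tau\le(1+\varepsilon)\,\mathbb ET.$$

Suppose that a complete report is worth $r=\hat c/(1+\varepsilon)$ for every $X$, and other reports are worth nothing. Then staying out is optimal for types above $\hat c$.

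Let every other type read from left to right and stop at the first optimal time. Such a time exists for a bounded gain process on a finite horizon that is right-continuous and left-continuous over stopping times (Peskir and Shiryaev, 2006, Theorem 2.2). The gain $rZ_j(t)-ct$ has these properties, since it jumps only at the discovery times, which have an intensity.

A type $c<r$ never stops at $t<1$ with $Z_j(t)\le t$, because finishing gains at least $(r-c)(1-t)$. She therefore reads everything outside $\mathcal L$. The shortfall is at most
$$\varepsilon+\frac{F(\hat c)-F(r)}{F(\hat c)}=O(\varepsilon).$$

It remains to deliver the value $r$ within the budget. Let $x(X)\le F(\hat c)$ be the probability that an agent following these plans reports all of $X$. Set the jackpot to $r/\phi(x(X))$, so that a complete report is worth $r$. Since $\phi$ is non-increasing, this jackpot is at most $\hat c/\phi(F(\hat c))=\overline v$. Hence $u_K=O(\varepsilon)$, which matches Step 1. ∎
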